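# Monotonicity of Thresholding Paths for High Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thresholding estimator can be tuned by raising the threshold until the estimate leaves a ball about the empirical covariance matrix. In operator norm, however, the distance to the centre can fall as the threshold rises. We ask how far it can fall for $n$ observations in dimension $d$. The answer depends on the bias of the thresholding rule. For soft thresholding the distance falls by a factor of at most $18n$, whatever the dimension and the data, and the worst factor is $\min\{n,\sqrt d\}^{1-o(1)}$. For hard, SCAD and adaptive LASSO thresholding it can fall by $d^{1/2-\varepsilon}$ with $n$ fixed, although $\sqrt d$ is an upper bound for all matrices. In general, a dimension-free bound holds exactly when the shrinkage of large entries does not vanish. The upper bound rests on an extension of Forster's sign-rank inequality to clipped matrices.

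## 1 Introduction

When the dimension is much larger than the sample size, a covariance matrix is commonly estimated by setting its small empirical entries to zero (Bickel and Levina, 2008; Cai and Liu, 2011). The surviving entries can be treated in several ways. Soft thresholding shrinks them all by the same amount. Hard, SCAD and adaptive LASSO thresholding leave the large ones nearly unchanged, which is usually regarded as an advantage (Fan and Li, 2001). Rothman, Levina and Zhu (2009) prove a common convergence rate for all four.

Kashlak and Kong (2017) choose the threshold without cross validation. They fix a ball about the empirical estimator and use bisection to look for the largest threshold whose estimate stays inside. This succeeds if the distance to the centre increases with the threshold, which they prove for entrywise norms. Their preferred norm is the operator norm, for which they point out that monotonicity fails. They describe that distance as roughly increasing, because it lies between two increasing column norms.

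Those column norms can differ by a factor of $\sqrt d$, and the method is intended for $d\gg n$. In this article, we ask whether the distance is increasing up to a factor that does not depend on $d$. We find that

(i) for soft thresholding it is, and the best factor is $n^{1-o(1)}$;

(ii) for the other three rules it is not, and nearly all of the factor $\sqrt d$ can occur at a fixed sample size;

(iii) for a general rule it is if and only if the bias on large entries does not vanish.

Section 2 relates the question to the bisection search. Section 3 treats rules with persistent bias, and Section 4 treats rules with vanishing bias. The longer proofs are in Appendix A, and the standard results they use are stated in Appendix B.

### 1.1 Notation and Definitions

We write $\nu_1(A)\ge\nu_2(A)\ge\cdots$ for the singular values of a real matrix, continued by zeros. Their $\ell^p$ norm is the Schatten norm $\|A\|_p$, so $p=2$ gives the Frobenius norm and $p=\infty$ the operator norm. We put $\langle A,B\rangle=\sum A_{ij}B_{ij}$. Scalar functions act on matrices entry by entry. A correlation matrix is a positive semi-definite matrix with unit diagonal. Positive constants $c,C$ may depend on the thresholding rule.

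**Definition 1 (Thresholding rule).** A rule is a family $s_\lambda(z)=z-\lambda\psi(z/\lambda)$, $\lambda>0$, where $\psi$ is odd, $\psi(t)=t$ on $[0,1]$, and $\psi$ is nonnegative and nonincreasing on $[1,\infty)$. Its *bias* is $\beta=\lim_{t\to\infty}\psi(t)$.

| Rule | $\psi(t)$ for $t>1$ | $\beta$ |
|---|---|---|
| Soft | $1$ | $1$ |
| Hard | $0$ | $0$ |
| SCAD, $a>2$ | $\min\{1,(a-t)_+/(a-2)\}$ | $0$ |
| Adaptive LASSO, $\eta>0$ | $t^{-\eta}$ | $0$ |

**Definition 2 (Drop).** For $2\le p\le\infty$ and a positive semi-definite matrix $\hat\Sigma$, let
$$D_p(\lambda)=\|\hat\Sigma-s_\lambda(\hat\Sigma)\|_p=\lambda\|\psi(\hat\Sigma/\lambda)\|_p .$$
The *drop* of $\hat\Sigma$ is the least $K\ge1$ such that $D_p(\lambda)\le KD_p(\mu)$ whenever $0<\lambda\le\mu$. We write $K_p(n,d)$ for the supremum of the drop over matrices of order at most $d$ and rank at most $n$.

The empirical covariance matrix of $n$ observations has rank at most $n$. Conversely, every positive semi-definite matrix of rank $n$ is the empirical covariance matrix of $n+1$ points. All our lower bounds use correlation matrices, so they also apply when the diagonal is normalized first.

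### 1.2 Main contributions and connections to past work

The main results are Theorems 1, 3 and 4. The only earlier estimate of the drop that we know is $K_\infty\le\sqrt d$, which is implicit in Kashlak and Kong (2017). Norms of thresholded Gram matrices have been studied under specific random models (Deshpande and Montanari, 2016; Fan and Montanari, 2019; Fernandez and Zhu, 2026). Deterministic work has concentrated on positive definiteness (Guillot and Rajaratnam, 2012). Neither line compares two thresholds on arbitrary data.

The closest predecessor of our upper bound is due to Forster (2002): a $d_1\times d_2$ matrix $A$ of rank $n$ without zero entries satisfies
$$\sqrt{d_1d_2}\le n\|\operatorname{sgn}A\|_\infty .$$
Razborov and Sherstov (2010) allow a small proportion of exceptional entries, and Hatami et al. (2022) examine the reach of the method. Theorem 2 replaces the all-ones matrix, whose norm is on the left, by $\min\{|A|,1\}$. Any proportion of the entries may then be small or zero, and no factor depending on the dimension is lost.

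Several ingredients are borrowed. Lemma 1 uses the assignment scaling of Olschowka and Neumaier (1996) in place of Forster's isotropic position. The nested covers in Theorem 2 are familiar from parametric flows (Gallo, Grigoriadis and Tarjan, 1989). Lemma 2 has precedents for Toeplitz matrices (Boyd and Doyle, 1987) and Volterra operators (Rychkov, 1996), and its partition argument follows Edmunds, Evans and Harris (1988). Theorem 3 adapts the midpoint geometry of Behrend (1946) and of Alon, Moitra and Sudakov (2013). Theorem 4 uses the classical $L^2$ smoothing of the Radon transform.

## 2 Searching Along the Thresholding Path

The drop measures what a search can lose by discarding all thresholds above one that it has rejected.

**Proposition 1.** *For every rule, $K_p(n,d)\le d^{1/2-1/p}$. If $\hat\Sigma$ has drop $K$ and $D_p(\lambda)>r$, then $D_p(\mu)>r/K$ for all $\mu\ge\lambda$.*

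*Proof.* The function $\psi(t)/t$ is nonincreasing for $t>0$, so each entry of $\hat\Sigma-s_\lambda(\hat\Sigma)$ is nondecreasing in absolute value as $\lambda$ grows. Hence, for $\lambda\le\mu$,
$$D_p(\lambda)\le D_2(\lambda)\le D_2(\mu)\le d^{1/2-1/p}D_p(\mu).$$
The second claim is immediate from Definition 2. ∎

Thus, up to its resolution, bisection in a ball of radius $r$ returns a matrix at least as sparse as every thresholded matrix in the ball of radius $r/K$. Conversely, for each $K'<K$ there is a radius $r$ at which some threshold is rejected while one at least as large lies within distance $r/K'$.

## 3 Rules with Persistent Bias

### 3.1 A dimension-free bound

**Theorem 1.** *Let $\beta>0$ and $2<p\le\infty$. Then, for all $n$ and $d$,*
$$K_p(n,d)\le C_p\,\beta^{-1}n^{1-1/p},$$
*where $C_p$ depends only on $p$ and $C_\infty=18$.*

**Remark 1.** For a correlation matrix and $p=\infty$ there is a short proof. We may assume $\mu\le1$, and then
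$$d\,D_\infty(\mu)\ge\langle\hat\Sigma-s_\mu(\hat\Sigma),\hat\Sigma\rangle\ge\beta\mu\|\hat\Sigma\|_2^2\ge\beta\mu d^2/n,$$
while $D_\infty(\lambda)\le\mu d$. The difficulty in Theorem 1 is that the variances may range over arbitrarily many scales.

**Remark 2.** If the diagonal is left unthresholded, the bound for $p=\infty$ holds with an extra factor $1+1/\beta$. Indeed, we may assume that $\mu$ is at most the largest off-diagonal magnitude. The off-diagonal residual then has norm at least $\beta\mu$, and the diagonal residual has norm at most $\mu$.

Theorem 1 is a case of an inequality for rectangular matrices. For $0<\beta\le1$, call $M$ a *$\beta$-clipping* of $A$ if $M_{ij}=A_{ij}$ where $|A_{ij}|\le1$, and $M_{ij}\operatorname{sgn}A_{ij}\ge\beta$ elsewhere.

**Theorem 2.** *Let $A$ have rank at most $n$, let $M$ be a $\beta$-clipping of $A$, and let $2<p\le\infty$. Every matrix $X$ with $|X_{ij}|\le\min\{|A_{ij}|,1\}$ satisfies*
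$$\|X\|_p\le C_p\,\beta^{-1}n^{1-1/p}\|M\|_p .$$

To obtain Theorem 1, take $A=\hat\Sigma/\mu$, $M=\psi(A)$ and $X=(\hat\Sigma-s_\lambda(\hat\Sigma))/\mu$.

The proof uses one lemma for the clipped entries and one for the rest. A *cover* of $A$ is a set $S$ of rows and a set $T$ of columns such that $|A_{ij}|>1$ implies $i\in S$ or $j\in T$.

**Lemma 1.** *Under the assumptions of Theorem 2, for each $t>0$ there is a cover with*
$$\max\{|S|/t,\ t|T|\}\le\beta^{-1}n^{1-1/p}\|M\|_p .$$

When all $|A_{ij}|>1$, a cover contains every row or every column. The choice $t=\sqrt{d_1/d_2}$ then recovers Forster's inequality with its original constant.

A set $\Delta$ of positions is a *staircase* if the row and column indices can be placed together in one list so that $(i,j)\in\Delta$ exactly when column $j$ precedes row $i$.

**Lemma 2.** *Suppose $M$ agrees on a staircase $\Delta$ with a matrix of rank at most $n$. Let $X$ vanish off $\Delta$ and satisfy $|X_{ij}|\le|M_{ij}|$. Then $\|X\|_\infty\le4n\|M\|_\infty$. For $2<p<\infty$, $\|X\|_p\le C_p'n^{1-1/p}\|M\|_p$ with $C_p'$ depending only on $p$.*

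### 3.2 Sharpness in the sample size

Changing the signs of the entries of a rank $n$ matrix increases its operator norm by at most $\sqrt n$. One might therefore expect a drop of at most order $\sqrt n$. This is false even for correlation matrices.

**Theorem 3.** *Let $m=\min\{n,\sqrt d\}$. For every rule and $2\le p\le\infty$,*
$$K_p(n,d)\ge c\,m^{1-2/p}\exp\!\big(-C\sqrt{\log m}\big).$$
*In particular, if $\beta>0$, then $K_\infty(n,d)=m^{1-o(1)}$ as $m\to\infty$.*

**Remark 3.** For $2<p<\infty$ and $\beta>0$, Theorems 1 and 3 place the exponent of $n$ between $1-2/p$ and $1-1/p$. We have determined it only for the operator norm.

## 4 Rules with Vanishing Bias

### 4.1 Fixed sample size

When $\beta=0$, the rank no longer controls the drop.

**Theorem 4.** *Let $\beta=0$.*

*(i) For $n\ge7$, $K_\infty(n,d)\ge c\log d$.*

*(ii) Suppose $\psi(t)=O(t^{-\eta})$ for some $\eta>0$. For each $\varepsilon>0$ there is an $n_0$ such that, for $n\ge n_0$, $2\le p\le\infty$ and all large $d$,*
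$$d^{1/2-1/p-\varepsilon}\le K_p(n,d)\le d^{1/2-1/p}.$$

*(iii) For hard thresholding, even $k\ge2$, $n\ge\binom{3k+1}{k}+2$ and $d\ge2$,*
$$K_p(n,d)\ge c_k\,d^{\,1/2-1/p-1/(2k+2)}(\log d)^{-1/2}.$$

Part (ii) covers hard, SCAD and adaptive LASSO thresholding. Part (i) and Theorem 1 give the classification.

**Corollary 1.** *For $n\ge7$, $\sup_dK_\infty(n,d)$ is finite if and only if $\beta>0$.*

**Remark 4.** For hard thresholding, rank $23$ already gives a drop of $d^{1/3-o(1)}$, and large fixed rank $n$ gives $d^{1/2-O(1/\log n)}$. Some loss in the exponent is necessary. The residual at $\lambda$ is the entrywise product of the residual at $\mu$ with $\mathbf 1\{|\hat\Sigma_{ij}|\le\lambda\}$, a difference of two point–halfspace incidence matrices in $\mathbb R^n$. By (B5), $K_\infty(n,d)=O_n(d^{1/2-1/(2n)}\log d)$. We do not know the exact exponent for each $n$.

### 4.2 Random data

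The matrices behind Theorem 4 are not confined to events of small probability, even when the true covariance is as sparse as possible.

**Theorem 5.** *Suppose $\psi(t)=O(t^{-\eta})$ for some $\eta>0$, and let $\varepsilon,\alpha\in(0,1)$. For every sufficiently large fixed $n$ and all large $d$, there is a bounded mean zero distribution on $\mathbb R^d$ with covariance $I_d$ and the following property. With probability at least $1-\alpha$, the empirical covariance and correlation matrices of $n$ independent observations both have operator norm drop at least $d^{1/2-\varepsilon}$.*

**Remark 5.** This distribution is constructed for the purpose. It rules out a distribution-free guarantee, but says nothing about Gaussian or log-concave data. Large drops also require small radii. For a correlation matrix and $\lambda\le\mu$,
$$D_\infty(\lambda)^2\le D_2(\mu)^2\le\langle\hat\Sigma-s_\mu(\hat\Sigma),\hat\Sigma\rangle\le d\,D_\infty(\mu),$$
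so a fall by a factor $K$ ends at distance at most $d/K^2$.

## References

Alon, N., Moitra, A. and Sudakov, B. (2013). Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.* 15.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.* 32.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36.

Boyd, S. and Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.* 9.

Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* 106.

Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* 17.

Edmunds, D. E., Evans, W. D. and Harris, D. J. (1988). Approximation numbers of certain Volterra integral operators. *J. London Math. Soc.* 37.

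Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Fan, Z. and Montanari, A. (2019). The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* 173.

Fernandez, M. and Zhu, Y. (2026). Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

Gallo, G., Grigoriadis, M. D. and Tarjan, R. E. (1989). A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18.

Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space.* AMS.

Guillot, D. and Rajaratnam, B. (2012). Retaining positive definiteness in thresholded matrices. *Linear Algebra Appl.* 436.

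Hatami, H., Hatami, P., Pires, W., Tao, R. and Zhao, R. (2022). Lower bound methods for sign-rank and their limitations. *APPROX/RANDOM*.

Kashlak, A. B. and Kong, L. (2017). Nonasymptotic estimation and support recovery for high dimensional sparse covariance matrices. arXiv:1705.02679.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13.

Matoušek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*

Olschowka, M. and Neumaier, A. (1996). A new pivoting strategy for Gaussian elimination. *Linear Algebra Appl.* 240.

Razborov, A. A. and Sherstov, A. A. (2010). The sign-rank of AC⁰. *SIAM J. Comput.* 39.

Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* 104.

Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54.

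Rychkov, V. S. (1996). Splitting of Volterra integral operators with degenerate kernels. *Proc. Steklov Inst. Math.* 214.

## A Proofs

### A.1 Upper bounds

**Proof of Lemma 1.** Let $\Gamma=\{(i,j):|A_{ij}|>1\}$. Minimize $t^{-1}\sum y_i+t\sum z_j$ over $y,z\ge0$ subject to $y_i+z_j\ge\log|A_{ij}|$ on $\Gamma$. At an optimum, $S=\{i:y_i>0\}$ and $T=\{j:z_j>0\}$ form a cover.

Put $B_{ij}=e^{-y_i}A_{ij}e^{-z_j}$. This matrix has rank at most $n$, has the signs of $A$, and satisfies $|B_{ij}|\le\min\{|A_{ij}|,1\}$. By Hölder's inequality for Schatten norms,
$$\beta\|B\|_2^2\le\langle M,B\rangle\le n^{1/2-1/p}\|M\|_p\|B\|_2 .$$
Hence $\|B\|_1\le\sqrt n\|B\|_2\le\beta^{-1}n^{1-1/p}\|M\|_p$.

An optimal solution of the dual linear program is a nonnegative matrix $Y$ supported on $\Gamma$, with row sums at most $1/t$ and column sums at most $t$. By complementary slackness, these bounds are attained on $S$ and $T$, and $|B_{ij}|=1$ wherever $Y_{ij}>0$. Applying (B1) with constant vectors gives
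$$\max\{|S|/t,\ t|T|\}\le\sum Y_{ij}=\sum Y_{ij}|B_{ij}|\le\|B\|_1 .\qquad∎$$

**Proof of Lemma 2.** For the operator norm, it suffices to bound $\sum_\Delta u_iv_j|M_{ij}|$ for unit vectors $u,v$ with positive entries. Divide $[0,2]$ into disjoint open intervals $I_i$ of length $u_i^2$ and $J_j$ of length $v_j^2$, placed in the order of the list defining $\Delta$. For $x\in[0,2]$ put
$$Y^x_{ij}=\frac{|I_i\cap(2x-J_j)|}{u_iv_j}\quad\text{on }\Delta,$$
and $Y^x_{ij}=0$ elsewhere. Then $Y^xv\le u$, $(Y^x)^{\mathsf T}u\le v$, and $\int_0^2Y^x_{ij}\,dx=u_iv_j/2$ on $\Delta$.

The matrix $Y^x$ is supported on the rows whose intervals meet $(x,2)$ and the columns whose intervals meet $(0,x)$. This rectangle lies in $\Delta$. The corresponding submatrix of $M$ therefore has rank at most $n$ and trace norm at most $n\|M\|_\infty$. By (B1),
$$\sum_\Delta u_iv_j|M_{ij}|=2\int_0^2\sum_{i,j}Y^x_{ij}|M_{ij}|\,dx\le4n\|M\|_\infty .$$

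Now let $2<p<\infty$. Let $L$ equal $M$ on $\Delta$ and zero elsewhere, and put $\sigma_k^2=k^{-1}\sum_{j\le k}\nu_j(L)^2$. This sequence is nonincreasing.

Fix $k$. Cut the list from left to right into maximal segments such that the submatrix of $L$ on each segment has operator norm at most $\sigma_k$. The union of two consecutive segments gives norm greater than $\sigma_k$. If there were at least $2k$ segments, (B2) would give $\sum_{j\le k}\nu_j(L)>k\sigma_k$, contrary to Cauchy–Schwarz. So there are fewer than $2k$.

Write $L=L'+L''$ and $X=X'+X''$, where the double prime marks the entries whose row and column lie in the same segment. Then $\|L''\|_\infty\le\sigma_k$. The first part of the proof, applied to each segment, gives $\|X''\|_\infty\le4n\sigma_k$.

The rows of one segment and the columns of all earlier segments form a rectangle in $\Delta$. Thus $L'$ has rank at most $2kn$. Since $\nu_j(L')\le\nu_j(L)+\sigma_k$,
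$$\|X'\|_2\le\|L'\|_2\le\sqrt{2kn}\,(\sigma_{2kn}+\sigma_k)\le\sqrt{8kn}\,\sigma_k .$$
Taking $k=ln$ yields
$$\nu_l(X)\le\|X''\|_\infty+l^{-1/2}\|X'\|_2\le7n\,\sigma_{ln}.$$
By Hardy's inequality with exponent $p/2$,
$$\|X\|_p^p\le(7n)^pn^{-1}\sum_k\sigma_k^p\le7^pn^{p-1}\Big(\frac p{p-2}\Big)^{p/2}\|L\|_p^p .$$
An application of (B3) finishes the proof. ∎

**Proof of Theorem 2.** For $k\in\mathbb Z$, let $(S_k,T_k)$ be a cover minimizing $|S|+4^k|T|$. If $k<l$, then $(S_k\cap S_l,T_k\cup T_l)$ and $(S_k\cup S_l,T_k\cap T_l)$ are also covers. Comparing them with the optima at $k$ and $l$, respectively, gives
$$4^l|T_l\setminus T_k|\le|S_k\setminus S_l|\le4^k|T_l\setminus T_k| .$$
Hence $S_k\subseteq S_l$ and $T_k\supseteq T_l$. Moreover, $S_k$ is empty for very negative $k$, and $T_k$ is empty for large $k$.

Let $a(i)=\sup\{k:i\notin S_k\}$ and $b(j)=\sup\{k:j\in T_k\}$, allowing $a(i)=\infty$ and $b(j)=-\infty$. The set $\Delta=\{(i,j):a(i)>b(j)\}$ is a staircase. For $(i,j)\in\Delta$, some $k$ has $i\notin S_k$ and $j\notin T_k$, so $M_{ij}=A_{ij}$. Lemma 2 therefore bounds the part of $X$ on $\Delta$.

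The remaining positions form the blocks $R_k\times Q_{k+r}$ with $r\ge0$, where $R_k=S_{k+1}\setminus S_k$ and $Q_k=T_k\setminus T_{k+1}$. Put $w_k=2^k|Q_k|$. Optimality at $k+1$ gives
$$|R_k|\le4^{k+1}|Q_k|=2^{k+2}w_k .$$

Let $M_k$ be the submatrix of $M$ on $R_k\times Q_k$. Lemma 1 with $t=2^k$ provides a cover $(S,T)$ of this block of $A$. Then $(S_k\cup S,T_{k+1}\cup T)$ covers $A$, because an entry exceeding one in magnitude with $i\notin S_k$ and $j\notin T_{k+1}$ must lie in $R_k\times Q_k$. Optimality at $k$ gives $4^k|Q_k|\le|S|+4^k|T|$, and so $w_k\le2\beta^{-1}n^{1-1/p}\|M_k\|_p$. By (B2),
$$\|w\|_{\ell^p}\le2\beta^{-1}n^{1-1/p}\|M\|_p .$$

The block of $X$ on $R_k\times Q_{k+r}$ has Frobenius norm at most
$$\sqrt{|R_k||Q_{k+r}|}\le2^{1-r/2}\sqrt{w_kw_{k+r}} .$$
For fixed $r$ these blocks use disjoint rows and columns, so together they have $p$-norm at most $2^{1-r/2}\|w\|_{\ell^p}$. Since $\sum_{r\ge0}2^{1-r/2}<7$, the part of $X$ off $\Delta$ has norm at most $14\beta^{-1}n^{1-1/p}\|M\|_p$. Thus we may take $C_p=14+C_p'$ and $C_\infty=18$. ∎

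### A.2 Lower bounds

Each construction makes the residual cancel at one threshold and have nonzero mean at a smaller one. The next lemma supplies the smaller threshold.

**Lemma 3.** *Let $g$ be a measurable function on a finite measure space with $|g|\le1$, $\int g=0$ and $\int\operatorname{sgn}(g)|g|^{1/2}\ne0$. Then $\int\psi(\theta g)\ne0$ for a set of $\theta>1$ of positive Lebesgue measure.*

*Proof.* By Fubini's theorem and a change of variable,
$$\int_0^\infty\Big(\int\psi(\theta g)\Big)\theta^{-3/2}d\theta=\int\operatorname{sgn}(g)|g|^{1/2}\cdot\int_0^\infty\psi(t)t^{-3/2}dt\ne0 .$$
The inner integral on the left vanishes for $\theta\le1$. ∎

The function $\psi$ has at most countably many discontinuities. When $g$ takes finitely many values, we choose $\theta$ so that $\psi$ is continuous at all values of $\theta g$.

**Proof of Theorem 3.** *A four-point configuration.* On the field $\mathbb F_4$, let $g(0)=1$, $g(1)=1/3$, and $g=-2/3$ at the other two points. The matrix $G(x,y)=g(x+y)$ has eigenvalues $0,\frac23,\frac23,\frac83$. It is therefore the Gram matrix of unit vectors $v_x\in\mathbb R^3$. Both $G$ and $\operatorname{sgn}G$ have zero row and column sums. As $\sqrt3+1\ne2\sqrt2$, Lemma 3 gives $\theta>1$ with
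$$\gamma=\tfrac14\sum_x\psi(\theta g(x))\ne0 .$$

*The correlation matrix.* Let $\mathcal A=\{1,\dots,q\}^k$ with $q\ge2$, and put $N=q^k$. Take the least $r$ with $4^{r-1}\ge N$, so that $F=4^r<16N$. Choose pairwise linearly independent linear forms $\ell_b$ on $\mathbb F_4^r$, indexed by $b\in\mathcal A$. For $a\in\mathcal A$, $w\in\mathbb F_4^r$ and small $\tau>0$, define
$$x_{a,w}=\sum_{b\in\mathcal A}\tau^{|a-b|^2}\,e_{a+b}\otimes v_{\ell_b(w)}\in\mathbb R^{\mathcal A+\mathcal A}\otimes\mathbb R^3 .$$
Let $\hat\Sigma$ be the Gram matrix of these vectors after normalization. Its order is at most $16N^2$ and its rank is at most $3(2q)^k$.

In $\langle x_{a,w},x_{a',w'}\rangle$, the coordinate $z\in\mathcal A+\mathcal A$ carries $\tau$ to the power
$$|z-2a|^2+|z-2a'|^2=2|a-a'|^2+2|z-a-a'|^2 .$$
The term $z=a+a'$ dominates. Hence, as $\tau\to0$,
$$\hat\Sigma_{(a,w),(a',w')}=\tau^{2|a-a'|^2}\big\{G(\ell_{a'}(w),\ell_a(w'))+o(1)\big\}.$$

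Some $h\ge1$ equals $|a-a'|^2$ for at least $N(N-1)/(kq^2)$ ordered pairs. For $u\in\{\frac12,\theta\}$, the matrix $\psi(u\tau^{-2h}\hat\Sigma)$ converges to a matrix $M_u$ with entries $H_{aa'}(\ell_{a'}(w),\ell_a(w'))$, where
$$H_{aa'}=\begin{cases}\beta\operatorname{sgn}G,&|a-a'|^2<h,\\ \psi(uG),&|a-a'|^2=h,\\ 0,&|a-a'|^2>h.\end{cases}$$
The thresholds $\lambda=\tau^{2h}/\theta$ and $\mu=2\tau^{2h}$ therefore give
$$\frac{D_p(\lambda)}{D_p(\mu)}\longrightarrow\frac{\|M_\theta\|_p}{2\theta\|M_{1/2}\|_p}.$$

*The two norms.* In $M_\theta$, each block with $|a-a'|^2=h$ sums to $F^2\gamma$, and the other blocks sum to zero. Testing on the constant vector gives
$$\|M_\theta\|_p\ge|\gamma|F(N-1)/(kq^2).$$

For $u=1/2$, each $H_{aa'}$ has zero row and column sums and operator norm at most $4$. Let $V_b$ be the $F\times4$ matrix with entries $\mathbf 1\{\ell_b(w)=x\}-\frac14$. The $(a,a')$ block of $M_{1/2}$ is then $V_{a'}H_{aa'}V_a^{\mathsf T}$.

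For uniform $w$, the values $\ell_b(w)$ are uniform and pairwise independent. So the $V_b$ have orthogonal ranges, and $\|V_b\|_\infty^2=F/4$. For any vector $f=(f_a)$,
$$|f^{\mathsf T}M_{1/2}f|\le4\sum_{a,a'}|V_{a'}^{\mathsf T}f_a|\,|V_a^{\mathsf T}f_{a'}|\le4\sum_{a,a'}|V_{a'}^{\mathsf T}f_a|^2\le F|f|^2 .$$
Thus $\|M_{1/2}\|_p\le(16N^2)^{1/p}F$, and the limiting ratio is at least $cN^{1-2/p}/(kq^2)$.

*Choice of parameters.* For large $m$, take $k=\lceil\sqrt{\log m}\rceil$ and $q=\lfloor\frac12(m/3)^{1/k}\rfloor$. Then $4N\le3(2q)^k\le m$, so the rank and order are admissible. Also $N\ge m/(3\cdot4^k)$ and $q\le e^{\sqrt{\log m}}$, which proves the bound. Bounded $m$ is covered by $K_p\ge1$. The last assertion follows from Proposition 1 and Theorem 1. ∎

When $\beta=0$, it is enough to construct examples without symmetry or positivity.

**Lemma 4.** *Let $\beta=0$ and $0<u<\theta$. If $A$ is $N\times N$ of rank at most $r$ and $\psi(\theta A)\ne0$, then*
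$$K_p(r+2,2N)\ge\frac{u\|\psi(\theta A)\|_p}{\theta\|\psi(uA)\|_p}.$$

*Proof.* Write $A_{ij}=\langle x_i,y_j\rangle$ in $\mathbb R^r$. For small $\delta>0$, take the Gram matrix of the unit vectors
$$\big(\sqrt{1-\delta|x_i|^2},\,0,\,\sqrt\delta\,x_i\big),\qquad\big(0,\,\sqrt{1-\delta|y_j|^2},\,\sqrt\delta\,y_j\big).\tag{1}$$
Its off-diagonal blocks are $\delta A$ and $\delta A^{\mathsf T}$, and its other entries tend to one as $\delta\to0$. Use $\lambda=\delta/\theta$ and $\mu=\delta/u$. Since $\beta=0$, those other entries contribute $o(\delta)$ to both residuals. Letting $\delta\to0$ proves the claim. ∎

**Lemma 5.** *Let $\beta=0$, $k\ge1$ and $\theta>1$. Suppose $P$ is a polynomial of degree $l$ such that $(1+|t|^k)\psi(P(t))$ is integrable on $\mathbb R$,*
$$\int t^j\psi(P(t))\,dt=0\quad(0\le j<k),\qquad\text{and}\qquad\int\psi(\theta P(t))\,dt\ne0 .$$
*Then for all large $N$ there is an $N\times N$ matrix $A$ of rank at most $\binom{2k+1+l}{l}$ with*
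$$\|\psi(A)\|_\infty\le C\sqrt{N\log N},\qquad\|\psi(\theta A)\|_\infty\ge cN^{1-1/(2k+2)},$$
*where $c,C$ do not depend on $N$.*

*Proof.* Let $\tau=N^{-1/(2k+2)}$. Draw $(x_i,z_i)$ and $(a_j,b_j)$ independently and uniformly from $[0,1]^{2k}\times[0,1]$, and put
$$A_{ij}=P\big((z_i-b_j-a_j\cdot x_i)/\tau\big).$$
Each column is a polynomial of degree at most $l$ in the $2k+1$ row variables. This gives the rank bound.

Let $h=\psi\circ P$, and let $T$ be the integral operator with kernel $h((z-b-a\cdot x)/\tau)$. The moment conditions imply $|\hat h(\omega)|\le C|\omega|^k$. For $f$ supported on the cube, regard $Tf$ as a function on all of $\mathbb R^{2k+1}$. Its Fourier transform in $z$ is
$$\tau\hat h(\tau\omega)\hat f(\omega x,\omega).$$
In the squared $L^2$ norm, substituting $\xi=\omega x$ contributes a factor $|\omega|^{-2k}$. Plancherel's theorem therefore gives $\|T\|\le C\tau^{k+1}=CN^{-1/2}$.

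Let $Y_i$ be the section of this kernel at $(x_i,z_i)$, viewed in $L^2$ of the cube. It has norm at most one. By (B4),
$$\mathrm E\Big\|\sum_iY_i\otimes Y_i\Big\|\le2N\|T\|^2+C\log N\le C\log N .$$
Given the row variables, the columns of $\psi(A)$ are independent, identically distributed, and of length at most $\sqrt N$. Their second moment matrix is the Gram matrix of the $Y_i$, which has the same norm as $\sum_iY_i\otimes Y_i$. A second use of (B4) gives $\mathrm E\|\psi(A)\|_\infty^2\le CN\log N$.

The variable $z-b-a\cdot x$ has the bounded continuous density $\varphi(t)=\mathrm E(1-|t+a\cdot x|)_+$, and $\varphi(0)>0$. Hence $\sum_{i,j}\psi(\theta A_{ij})$ has mean
$$N^2\tau\Big\{\varphi(0)\int\psi(\theta P)+o(1)\Big\}.$$
Entries sharing neither a row nor a column are independent, so its variance is at most $2N^3=o(N^4\tau^2)$. With probability tending to one, testing on constant vectors gives $\|\psi(\theta A)\|_\infty\ge cN\tau$. By Markov's inequality, both required bounds hold together with positive probability. ∎

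**Proof of Theorem 4.** *Part (i).* On $\mathbb F_4$ let $H(x,y)=g(x+y)$, where now $g(0)=0$, $g(1)=1$, and $g=-1/2$ elsewhere. This matrix has zero diagonal, zero row sums, rank at most $3$ and operator norm at most $2$. Lemma 3 gives $\theta>1$ such that the common row sum $\gamma$ of $\psi(\theta H)$ is nonzero.

For $w\in\mathbb F_4^{2L}$ put $\phi(w)=\sum_j\tau^je_{w_j}\in\mathbb R^4$. For $1\le k,l\le L$ define
$$A_{(k,w),(l,w')}=-\tfrac12\tau^{-2(k+l)}(\phi(w)-\phi(w'))^{\mathsf T}H(\phi(w)-\phi(w')).$$
Expanding the quadratic form shows that $A$ has rank at most $5$. The entry is zero if $w=w'$. If $w,w'$ first differ at position $j$, it is $\tau^{2(j-k-l)}\{H(w_j,w_j')+O(\tau)\}$. Thus, for $u\in\{\frac12,\theta\}$, only the entries with $j=k+l$ survive in $\psi(uA)$ as $\tau\to0$.

Repeat row $(k,w)$ exactly $16^k$ times and column $(l,w')$ exactly $16^l$ times. For nonzero singular values, this is equivalent to multiplying the $(k,l)$ block by $4^{k+l}$. The limiting norm is therefore $16^L$ times that of the block matrix $(B_{k+l})_{k,l\le L}$, where
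$$B_j=I_4^{\otimes(j-1)}\otimes\psi(uH)\otimes\Pi^{\otimes(2L-j)}$$
and $\Pi$ is the $4\times4$ matrix with all entries $1/4$.

For $u=1/2$, the identity $\Pi H=0$ gives $B_jB_{j'}=0$ when $j\ne j'$. The square of the block matrix is then block diagonal with norm at most one. For $u=\theta$, the constant vector is an eigenvector with eigenvalue $L\gamma$. Lemma 4 gives $K_\infty(7,4\cdot256^L)\ge cL$, proving (i).

For the remaining parts, note that a polynomial as in Lemma 5, together with Lemma 4, yields
$$K_p(n,d)\ge c\,d^{\,1/2-1/p-1/(2k+2)}(\log d)^{-1/2}\quad\text{for }n\ge\binom{2k+1+l}{l}+2.\tag{2}$$

*Part (iii).* Let $P$ be the Legendre polynomial of even degree $k$. Then $|P|<1$ on $(-1,1)$, $P(\pm1)=1$, and $P>1$ outside $[-1,1]$. So $\psi(P)=P\mathbf 1_{[-1,1]}$, and orthogonality gives the vanishing moments. For $\theta>1$ close to one,
$$\int\psi(\theta P)=-\theta\int_{-1}^1P\,\mathbf 1\{P>1/\theta\}<0 .$$
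Apply (2) with $l=k$.

*Part (ii).* By (2) and Proposition 1, it suffices to find a suitable polynomial for every $k$. Let $e_0,\dots,e_{k-1}$ be the first $k$ orthonormal Legendre polynomials. The functional $\Phi(g)=\int_{-1}^1\operatorname{sgn}(g)|g|^{1/2}$ is uniformly continuous on $L^2[-1,1]$.

Consider step functions repeating the values $2,-1,-1$ on $3m$ equal intervals. They all have the same nonzero value of $\Phi$, and their projections on the span of the $e_j$ tend to zero as $m\to\infty$. Subtract that projection, truncate the Legendre series, and rescale. This gives a nonconstant polynomial $g$, orthogonal to all $e_j$, with $\Phi(g)\ne0$ and $|g|\le1/2$ on $[-1,1]$. By Lemma 3, $\int_{-1}^1\psi(\theta g)\ne0$ for some $\theta>1$.

Let $\mathcal B\subset\mathbb R^k$ be a closed ball about zero, small enough that $|\sum y_je_j|\le1/4$ on $[-1,1]$ for $y\in\mathcal B$. Define
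$$P_{y,m}(t)=g(t)+\sum_jy_je_j(t)+t^{2m},\qquad F_m(y)_j=\int_{\mathbb R}\psi(P_{y,m})\,e_j .$$
Fix $\delta>0$ and let $m$ be large. On $|t|\le1-\delta$ we have $\psi(P_{y,m})=P_{y,m}$. On $|t|\ge1+\delta$ we have $P_{y,m}\ge t^{2m}/2$, so $|\psi(P_{y,m})|\le C|t|^{-2m\eta}$. The remaining intervals contribute $O(\delta)$. Consequently $F_m(y)\to y$ uniformly on $\mathcal B$, and the integrability condition of Lemma 5 holds for large $m$.

For large $m$, dominated convergence shows that $F_m$ is continuous, since a nonconstant polynomial meets the discontinuities of $\psi$ on a null set. Brouwer's theorem, applied to $y\mapsto y-F_m(y)$, gives points $y_m\to0$ with $F_m(y_m)=0$. These are the required vanishing moments. The same tail estimate and almost everywhere convergence on $[-1,1]$ give
$$\int_{\mathbb R}\psi(\theta P_{y_m,m})\longrightarrow\int_{-1}^1\psi(\theta g)\ne0 .$$
Thus $P_{y_m,m}$ is suitable for large $m$. ∎

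**Proof of Theorem 5.** The proof of Theorem 4(ii) gives $r\ge3$ and $\theta>1$ such that, for all large $N$, some $N\times N$ matrix $A$ of rank at most $r-2$ satisfies
$$\|\psi(\theta A)\|_\infty\ge N^{1/2-\varepsilon/2}\|\psi(A)\|_\infty>0 .$$
Let $Z$ be uniform on $\{-1,1\}^r$. For large $n$, the empirical covariance of $n$ copies of $Z$ is invertible with probability at least $1-\alpha/2$. Up to positive scalar multiples, it has finitely many invertible values $S_1,\dots,S_Q$, where $Q$ does not depend on $d$. We place one copy of $A$ for each value.

Choose nonzero vectors $y_0,y_1,z_1,\dots,y_Q,z_Q$ in $\mathbb R^r$ so that, for each $m$, the pair $y_m,z_m$ is $S_m$-orthonormal and is the only $S_m$-orthogonal pair in the list. This can be done successively, starting from any $y_0\ne0$. Choose $y_m$ so that

- $y_m^{\mathsf T}S_lv\ne0$ for all $l$ and all earlier vectors $v$;
- $S_my_m$ is parallel to none of these $S_lv$, and to no $S_ly_m$ with $l\ne m$.

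These conditions exclude finitely many proper subspaces. A generic $z_m\in(S_my_m)^\perp$ then works, after both vectors are normalized.

Put $N=\lfloor d/(2Q)\rfloor$. For each $m$, map the $2N$ vectors (1) isometrically into $\mathbb R^r$ with inner product $S_m$, sending the first two basis vectors to $y_m,z_m$. Add copies of $y_0$ to reach $d$ vectors, and take these as the rows of a matrix $V$.

The matrix $VS_mV^{\mathsf T}$ contains the blocks $\delta A$ and $\delta A^{\mathsf T}$, and every other entry has a nonzero limit as $\delta\to0$. The same holds after normalization, since the $m$th group already has unit diagonal. As in Lemma 4, one sufficiently small $\delta$ makes all these matrices have drop at least $N^{1/2-\varepsilon/2}/(2\theta)$. This exceeds $d^{1/2-\varepsilon}$ for large $d$.

Finally, let $W=V/\|V\|_\infty$ and $\zeta=\alpha/(2n)$, and let $Z'$ be uniform on $\{-1,1\}^d$. Define
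$$X=\begin{cases}WZ&\text{with probability }1-\zeta,\\ \zeta^{-1/2}\big(I_d-(1-\zeta)WW^{\mathsf T}\big)^{1/2}Z'&\text{with probability }\zeta.\end{cases}$$
This vector is bounded, with mean zero and covariance $I_d$. With probability at least $1-\alpha$, all $n$ observations come from the first component and their empirical covariance is a positive multiple of some $VS_mV^{\mathsf T}$. The drop is unchanged by positive scaling. ∎

## B Matrix Norm Results

**(B1) Schur test.** If $Y$ has nonnegative entries, and $Yv\le u$ and $Y^{\mathsf T}u\le v$ for positive vectors $u,v$, then every signing of $Y$ has operator norm at most one. By duality, $\sum Y_{ij}|B_{ij}|\le\|B\|_1$ for every $B$.

**(B2) Pinching.** If $M_1,\dots,M_k$ are submatrices of $M$ on disjoint rows and disjoint columns, then the $\ell^p$ norm of $(\|M_j\|_p)_j$ is at most $\|M\|_p$, and $\sum_j\|M_j\|_\infty\le\sum_{j\le k}\nu_j(M)$.

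**(B3) Macaev's theorem** (Gohberg and Krein, 1970, Chapter III). For $1<p<\infty$, triangular truncation is bounded in $\|\cdot\|_p$ by a constant depending only on $p$. Inserting zero rows and columns extends this to staircases.

**(B4) Rudelson's inequality.** For $N\ge2$ independent, identically distributed vectors of norm at most $b$ in a separable Hilbert space,
$$\mathrm E\Big\|\sum_{i=1}^NY_i\otimes Y_i\Big\|\le2N\|\mathrm E\,Y_1\otimes Y_1\|+Cb^2\log N,$$
with $C$ absolute. Indeed, if $e$ is the left side, symmetrization with Lemma 3.5 and Remark 3.6 of Rudelson and Vershynin (2007) gives $e\le N\|\mathrm E\,Y_1\otimes Y_1\|+Cb\sqrt{e\log N}$.

**(B5) Halfspace multipliers** (used only in Remark 4). The incidence matrix of $d$ points and $d$ halfspaces in $\mathbb R^n$ has hereditary discrepancy $O_n(d^{1/2-1/(2n)})$ (Matoušek, 1995). Its factorization norm $\gamma_2$, which equals its norm as an entrywise multiplier for the operator norm, is at most $O(\log d)$ times that discrepancy (Matoušek, Nikolov and Talwar, 2020).
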